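\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dynamic Games of Social Distancing with Frequent Decisions and Weak
Complementarity: Reduction of the Nash Equilibria to Four Unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People facing the same epidemic protect themselves in different ways, and this
makes equilibrium models high-dimensional. We study the social distancing game
of Kordonis, Lagos and Papavassilopoulos, in which a continuum of players, who
cannot observe their infection states, choose how much to socialize during an
SIR epidemic. For finitely many types and $N$ decision times, its Nash
equilibria are known to be the zeros of a function of $N$ variables. We reduce
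the number of variables to four, for every horizon and every bounded
distribution of vulnerabilities. We assume a common recovery rate, comparable
initial states, sufficiently frequent decisions, and a private benefit of going
out that exceeds an explicit constant. The reduction also holds when decisions
are taken continuously, and we prove that this game has an equilibrium. Under
the same assumptions, each player distances during at most one interval, and
the whole equilibrium can be rebuilt from four terminal values by working
inward from both ends of the horizon. Finally, we show that the explicit
constant cannot be lowered in general: below it, there are continuous-time
games with an infinite-dimensional set of equilibria.
\end{abstract}

\noindent\textbf{Keywords:} social distancing, SIR model, nonatomic games,
asymmetric equilibria, reduced-order characterization

\section{Introduction}

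The course of an epidemic depends on how much people choose to meet, and their
choices depend on the course they expect the epidemic to take. These choices
are far from uniform. Vulnerable people withdraw early and return late, while
others hardly change their habits. A model that allows for such differences has
to follow many infection histories at once.

Most models build on the compartments of Kermack and McKendrick \cite{KM}.
Voluntary distancing has been studied through differential and mean field games
\cite{Reluga,Elie}, games with heterogeneous populations \cite{Aurell,Liu}, and
games with partially observed health states \cite{Olmez,Doebeli}. Several
structural results are available for identical players who behave alike. In
such models, equilibria have been recovered from a few boundary values
\cite{McAdams,Schnyder,Olson}, prevalence has been shown to peak once
\cite{Carnehl}, and social complementarities have been shown to create multiple
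equilibria \cite{MSZ}.

The closest work is that of Kordonis, Lagos and Papavassilopoulos \cite{KLP},
who allow even identical players to behave differently. For finitely many types
and $N$ decision times, they prove that an equilibrium exists and that the
equilibria are the zeros of a function on $[0,1]^N$. This dimension grows with
the horizon and with the frequency of the decisions. We are not aware of a
later improvement of their reduction.

This paper reduces the same game to four unknowns, for any number of types,
finite or not. We add the assumptions that the players have a common recovery
rate and comparable initial states, and that the private benefit $\kappa$ of
going out exceeds an explicit constant $\kappa_0$. The parameters of all the
examples in \cite{KLP} satisfy these assumptions. We also need the decision
periods to be shorter than a constant that depends neither on the horizon nor
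on the vulnerabilities. Decisions in continuous time are included, and for them
we also prove existence. The weekly periods used in the simulations of
\cite{KLP} are too long for our theorem.

We first show that the players distance on nested intervals. This pairs each
time before the peak with a time after it at which the same players are
distancing. We then guess four terminal values and integrate from both ends of
the horizon, so that the forward pass supplies the infection histories that the
backward pass needs. Recovering an epidemic equilibrium from terminal values is
an idea used for identical players in \cite{McAdams}, and the nesting around a
peak resembles the sorting of commuters in the bottleneck model \cite{Newell}.
The main difficulty here is that the cost is concave, so a best response may
jump by a long stretch of time. We prove that, except at the peak, all such
jumps are short.

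Section \ref{sec:model} describes the game and Section \ref{sec:player} the
best responses. Section \ref{sec:nash} contains the existence, structure and
reduction results. Section \ref{sec:ex} gives examples, including one that
shows the need for the bound on $\kappa$. The proofs are collected in the
Appendix.

\section{The Model}\label{sec:model}

We recall the game of \cite{KLP}. The players are indexed by $i\in[0,1)$, with
the Lebesgue measure. The state $x^i=(S^i,I^i)^\top$ consists of the
probabilities that player $i$ is susceptible and infected. It evolves as:
\begin{equation}\label{dyn}
\dot S^i=-ru^iS^iy,\qquad \dot I^i=ru^iS^iy-\alpha I^i,\qquad
y(t)=\int_0^1u^j(t)I^j(t)\,dj .
\end{equation}
Here $r,\alpha>0$, and $y$, denoted by $I^f$ in \cite{KLP}, is the density of
infected people in public places. The action $u^i(t)\in[u_m,u_M]$ measures
socialization, where $0<u_m<u_M\le1$. Players do not observe their infection
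states, so actions are functions of time. We write:
\[
\Delta=u_M-u_m,\qquad \bar x=(\bar S,\bar I)^\top=\int_0^1x^j\,dj,\qquad
\bar u=\kappa+\int_0^1u^j\,dj,
\]
where $\kappa>0$ is the benefit of going out that does not depend on the others.

The cost of player $i$ is $G^i(1-S^i(T))-s^i\int_0^Tu^i\bar u\,dt$, with
$G^i,s^i>0$. Setting $b(i)=S^i(0)G^i/s^i$, she equivalently minimizes
$J(b(i),\cdot)$, where:
\begin{equation}\label{cost}
J(b,v)=-be^{-A(v)}-\int_0^Tv\bar u\,dt,\qquad A(v)=r\int_0^Tvy\,dt .
\end{equation}
We call $b(i)$ her vulnerability. A Nash equilibrium is a jointly measurable
profile of actions in which almost every player minimizes her cost, given $y$
and $\bar u$.

\medskip
\noindent\textbf{Assumption 1} \textit{(Types):} The function $b$ is positive,
bounded, nondecreasing and right-continuous. The recovery rate $\alpha$ is
common. The initial states are Borel in $i$, have positive entries with
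$S^i(0)+I^i(0)\le1$, and coincide for players with the same $b$. For some
$K\ge1$ and all $i,j$, we have $S^i(0)\le KS^j(0)$ and $I^i(0)\le KI^j(0)$.

\medskip
\noindent\textbf{Assumption 2} \textit{(Decision times):} In the
\emph{discrete game}, actions are constant on each period of a grid
$0=t_0<\dots<t_N=T$, and $h$ is the length of the longest period. In the
\emph{continuous game}, all measurable actions are allowed, and $h=0$.

\medskip
\noindent\textbf{Assumption 3} \textit{(Weak complementarity):} With
$\bar z=ru_M/\alpha$, it holds:
\[
\kappa>\kappa_0:=\max\big\{Ku_M^2/u_m-u_M,\ \ Ku_me^{\Delta\bar z}-u_m\big\}.
\]

\begin{remark}
When more people go out, public places become both more attractive and more
dangerous. Assumption 3 ensures that the second effect dominates
(Lemma \ref{lem:sub}). It does not involve $T$, the function $b$, or the size
of the initial outbreak.
\end{remark}

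Assumptions 1 and 2 hold throughout, and we indicate where Assumption 3 is
used. In the discrete game, all sets of times are unions of periods. Null sets
of times are ignored. We denote by $v_W$ the action equal to $u_m$ on $W$ and
to $u_M$ elsewhere, and we say that it distances on $W$.

\section{Analysis of the Best Responses}\label{sec:player}

In this section, $y$ and $\bar u$ are given. Let $q=y/\bar u$ be the risk per
unit of social benefit. Let $\hat q(t)$ be the average of $q$ over the period
containing $t$, with $\hat q=q$ in the continuous game.

\begin{proposition}\label{prop:br}
Fix a set $W\subset[0,T]$, and minimize $J(b,\cdot)$ over the actions that
equal $u_M$ outside $W$.
\begin{itemize}
\item[(i)] A minimizer exists. If $v$ is a minimizer and
$\theta=e^{A(v)}/(rb)$, then almost everywhere in $W$ either $\hat q<\theta$
and $v=u_M$, or $\hat q>\theta$ and $v=u_m$.
\item[(ii)] If $v,v'$ are minimizers for $b,b'$, then $v\ge v'$ or $v\le v'$.
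If $b<b'$, then $v\ge v'$ and the thresholds satisfy $\theta>\theta'$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:br}.\end{proof}

\begin{remark}
For the discrete game and $W=[0,T]$, the threshold form and the monotonicity
are due to \cite{KLP}. We will also need the value of the threshold and the
version with a general $W$.
\end{remark}

\section{Existence, Structure and Characterization of the Nash Equilibria}
\label{sec:nash}

\subsection{Existence and Structure}

A measurable function $\rho:[0,T]\to[0,1]$, constant on periods in the discrete
game, defines the profile $u^i=v_{\{\rho\le i\}}$. Thus $\rho(t)$ is the
fraction of the players who play $u_M$ at time $t$. Define:
\[
H(\rho)=\int_0^1\Big(J(b(i),u^i)-\min_vJ(b(i),v)\Big)di,\qquad
\mathcal N=\{\rho:H(\rho)=0\},
\]
where $y$ and $\bar u$ are generated by this profile. We give $\mathcal N$ the
$L^1$ topology. The first part of the next proposition extends the
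characterization of \cite{KLP} to our setting.

\begin{proposition}\label{prop:ord}
\begin{itemize}
\item[(i)] The function $H$ is nonnegative and continuous. Up to a
rearrangement of identical players, the Nash equilibria are the profiles
defined by the elements of $\mathcal N$.
\item[(ii)] Let $\rho\in\mathcal N$. Then $v_{\{\rho\le c\}}$ is optimal for
$b(c)$ when $c<1$, and $v_{\{\rho<c\}}$ is optimal for $b(c-)$ when $c>0$.
For $t,t'$ outside a null set:
\begin{equation}\label{anti}
\rho(t)>\rho(t')\implies\hat q(t)<\hat q(t').
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:ord}.\end{proof}

Given $\rho$, consider what would happen if exactly the players in $[0,c)$
played $u_M$ at the instant $t$. The values of $y$, $\bar u$ and $q$ would be:
\[
Y(t,c)=u_M\int_0^cI^j(t)\,dj+u_m\int_c^1I^j(t)\,dj,\qquad
U(c)=\kappa+u_m+\Delta c,\qquad Q=Y/U .
\]
We also set:
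\[
U_0(c)=\kappa_0+u_m+\Delta c,\qquad
\gamma=\frac1{\kappa_0+u_M}-\frac1{\kappa+u_M},\qquad
L=\alpha+\frac{ru_M^3}{u_m}.
\]
A set $W$ is \emph{adapted to} $c$ if
$\{\rho<c\}\subset W\subset\{\rho\le c\}$. From now on, $C$ denotes positive
constants that depend only on:
\begin{equation}\label{par}
r,\ \alpha,\ u_m,\ u_M,\ \kappa,\ K,\ \bar S(0).
\end{equation}

\begin{lemma}\label{lem:sub}
The following hold for every $\rho$.
\begin{itemize}
\item[(i)] $|\partial_t\log Q(t,c)|\le L$.
\item[(ii)] Let $W$ be adapted to $c$. The infection probability $I$ of any
single player who deviates to $v_W$ satisfies
$Y(t,c)/U_0(c)\le I(t)\le Cy(t)$.
\item[(iii)] The ratio $Y(t,c)/U_0(c)$ is nondecreasing in $c$. Under
Assumption 3, so is $\log Q(t,c)-\gamma\Delta c$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:sub}.\end{proof}

\begin{theorem}\label{thm:str}
Suppose that Assumptions 1--3 hold.
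\begin{itemize}
\item[(i)] In both games, $\mathcal N$ is nonempty and compact. Every
$\rho\in\mathcal N$ has a version satisfying:
\begin{equation}\label{lip}
|\rho(t)-\rho(t')|\le\frac{L}{\gamma\Delta}\big(|t-t'|+2h\big).
\end{equation}
Any sequence of equilibria on grids with $h\to0$ has a subsequence that
converges uniformly to an equilibrium of the continuous game.
\item[(ii)] If $0\le h\le h_1:=\gamma/(r(u_M+u_m))$ and $\rho\in\mathcal N$,
then every set $\{\rho\le c\}$ is an interval, possibly empty. That is, each
player distances during at most one interval, and these intervals are nested.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:str}.\end{proof}

\subsection{A Characterization of Order Four}\label{sec:red}

Let $x^\circ=(S^\circ,I^\circ)^\top$ be the state of a reference individual who
starts from $(1,0)^\top$ and always plays $u_m$. Let $P=(\bar x,x^\circ)$. Our
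four unknowns are:
\[
\Sigma(\rho)=P(T)=\big(\bar S(T),\bar I(T),S^\circ(T),I^\circ(T)\big)\in[0,1]^4 .
\]
Given $y$, the individual dynamics is linear. Its transition matrices for the
constant actions $u_m$ and $u_M$ are $\Phi$ and $\Psi$, where:
\begin{equation}\label{trans}
\Phi=\begin{pmatrix}S^\circ&0\\ I^\circ&e^{-\alpha t}\end{pmatrix},\qquad
\dot\Psi=\begin{pmatrix}-ru_My&0\\ ru_My&-\alpha\end{pmatrix}\Psi,\qquad
\Psi(0)=\mathrm{Id}.
\end{equation}

Let $\rho$ be as in Theorem \ref{thm:str}(ii), and let $c_*=\min\rho$. For
$j\ge c_*$, denote by $\sigma_j$ the time at which player $j$ starts
distancing. For $c\ge c_*$ and $t$ in the closure of $\{\rho\le c\}$, we have:
\begin{equation}\label{w}
\int_c^1x^j(t)\,dj=\Phi(t)w(c),\qquad
w(c)=\int_c^1\Phi(\sigma_j)^{-1}\Psi(\sigma_j)x^j(0)\,dj .
\end{equation}
The vector $w(c)$ is determined before the peak, but it describes the
distancing players after the peak as well. For any $w\in\mathbb R^2$, define:
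\begin{equation}\label{groups}
(S_m,I_m)^\top=\Phi w,\qquad (S_M,I_M)^\top=\bar x-\Phi w,\qquad
\eta=u_MI_M+u_mI_m,
\end{equation}
and write $\dot P=f(t,P,w)$ for the system:
\begin{equation}\label{four}
\begin{aligned}
\dot{\bar S}&=-r\eta(u_MS_M+u_mS_m),&\quad
\dot{\bar I}&=-\dot{\bar S}-\alpha\bar I,\\
\dot S^\circ&=-r\eta u_mS^\circ,&
\dot I^\circ&=-\dot S^\circ-\alpha I^\circ .
\end{aligned}
\end{equation}
By \eqref{w}, the true trajectory solves \eqref{four} with $w=w(\rho(t))$, and
then $\eta=y$.

We need two more quantities. For an interval $W$ with ends $\sigma<\tau$, the
exposure $A=A(v_W)$ is given by:
\begin{equation}\label{A}
e^{-A}=S^\circ(T)^{u_M/u_m}\big(S^\circ(\sigma)/S^\circ(\tau)\big)^{\Delta/u_m}.
\end{equation}
For a level $c$ and a vector $w$, let:
\begin{equation}\label{E}
E=S_M(\tau)-S^\circ(\tau)^{u_M/u_m}\int_0^cS^j(0)\,dj .
\end{equation}
When $W$ is adapted to $c$ and $w=w(c)$, this is the mass of infections that
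the players in $[0,c)$ have avoided by distancing up to time $\tau$. It will
tell us when to stop.

We now construct a function $R(p)$ from a guess $p\in[0,1]^4$ of $P(T)$. Both
constructions start from $\sigma=0$, $\tau=T$, $\Psi=\mathrm{Id}$, the known
value $P(0)$, and $P(T)=p$.

\paragraph{Discrete game.}
Fix a window length $\delta\ge h$, and start with $\bar c=1$ and $\bar w=0$.
The set $W=[\sigma,\tau)$ consists of the periods that have not received a
value. A \emph{block} is a nonempty set $B=[\sigma,\sigma')\cup[\tau',\tau)$,
specified by grid points $\sigma\le\sigma'\le\tau'\le\tau$, whose two parts
have length at most $\delta$ each. Repeat the following steps until $W$ is
empty.
\begin{itemize}
\item[1.] For a trial level $c\le\bar c$, set:
\[
w_c=\bar w+\Phi(\sigma)^{-1}\Psi(\sigma)\int_c^{\bar c}x^j(0)\,dj,
\]
and let $E(c)$ be given by \eqref{E} with $w=w_c$. For each block, solve
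\eqref{four} with $w=w_c$, forward from $\sigma$ on the first part and backward
from $\tau$ on the second. Compute:
\[
\beta(B,c)=\frac{e^{A}\,\Delta U(c)|B|}{1-\exp(-r\Delta\int_B\eta\,dt)} .
\]
\item[2.] Lower $c$, starting from $\bar c$, to the first value at which
$E(c)\le0$ or $\max_B\beta(B,c)\ge b(c-)$. Here $b(0-)=0$.
\item[3.] If $E(c)\le0$, set $R(p)=c$ on $W$ and stop. Otherwise, set $R(p)=c$
on a maximizing block, chosen by any fixed rule, and remove it from $W$. Update
$P(\sigma)$, $P(\tau)$ and $\Psi(\sigma)$ along the solutions of Step 1, and
replace $(\bar c,\bar w)$ by $(c,w_c)$.
\end{itemize}
The number $\beta(B,c)$ is the vulnerability at which a player would be
indifferent about going out on $B$ as well. There are at most $N$ rounds, each
with one scalar search.

\paragraph{Continuous game.}
Consider the pairs $(c,b)$ with $0<c\le1$ and $b(c-)\le b\le b(c)$, with no
upper bound on $b$ when $c=1$. Parametrize them by $\xi=-c-\log b$, and let a
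prime denote $d/d\xi$. Then $\mu=-c_\xi'$ lies in $[0,1]$, and
$(\log b_\xi)'=\mu-1$.

The unknown functions of $\xi$ are $\sigma$, $\tau$, $w$, the matrix $\Psi$ at
time $\sigma$, and the vectors $P_k$ at the two ends $k\in\{\sigma,\tau\}$.
Evaluate \eqref{groups} at each end, and put:
\begin{gather*}
\ell=A-\log(rb_\xi),\qquad \zeta=\Phi_\sigma^{-1}\Psi x^{c}(0),\\
g_k=r(u_M^2S_M+u_m^2S_m)_k-\alpha,\qquad
a_k=\Delta\Big(\frac{[\Phi_k\zeta]_2}{\eta_k}-\frac1{U(c)}\Big).
\end{gather*}
The values of $\zeta$ and $a_k$ are not needed when $c=1$. An end $k$ becomes
\emph{active}, and stays so, the first time that $e^\ell=\eta_k/U(c)$. Start
from $w=0$, $c=1$, and $b$ so large that $e^\ell<\eta_k/U(1)$ at both ends.
Then solve:
\begin{equation}\label{ode}
\begin{gathered}
w'=\mu\zeta,\qquad P_k'=f(k,P_k,w)\,k',\qquad \Psi'=\dot\Psi\,\sigma',\qquad
\ell'=r\Delta(\eta_\sigma\sigma'-\eta_\tau\tau')+1-\mu,\\
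k'=0\ \text{ if $k$ is inactive},\qquad
g_kk'=\ell'+a_k\mu\ \text{ if $k$ is active},
\end{gathered}
\end{equation}
where $\dot\Psi$ is given by \eqref{trans} with $y=\eta_\sigma$. We require
$g_\sigma>0$ if $\sigma$ is active and $g_\tau<0$ if $\tau$ is active.
Eliminating $\sigma'$ and $\tau'$ then gives:
\begin{equation}\label{D}
D\ell'=1-\mu+\mu\sum_k\chi_ka_k,\qquad D=1-\sum_k\chi_k,\qquad
\chi_k=\frac{r\Delta\eta_k}{|g_k|},
\end{equation}
with sums over the active ends. Thus \eqref{ode} is an explicit differential
equation while $D>0$. Continue the solution as long as these sign conditions
hold and $E$, $\eta_k$, $S_k^\circ$ and $\tau-\sigma$ are positive. Set:
\begin{equation}\label{out}
R(p)(t)=\inf\{c_\xi:\ \sigma(\xi)\le t\le\tau(\xi)\}.
\end{equation}
If $E\le0$ at the start, set $R(p)\equiv1$.

\medskip
In either game, $R(p)$ is left undefined if the construction cannot be carried
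out. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold. There are $h_0,\delta>0$, depending only on
the parameters \eqref{par}, such that the following hold in the continuous game
and in every discrete game with $h\le h_0$.
\begin{itemize}
\item[(i)] $R(\Sigma(\rho))=\rho$ for every $\rho\in\mathcal N$. In particular,
$\Sigma$ is a homeomorphism from $\mathcal N$ onto a compact subset of
$[0,1]^4$.
\item[(ii)] Define the nonnegative function of four variables:
\[
\hat H(p)=H(R(p))+|p-\Sigma(R(p))|,
\]
with $\hat H=\infty$ where $R$ is undefined. Then $\hat H$ has a zero, and $R$
is a bijection from its zeros onto $\mathcal N$.
\item[(iii)] In the discrete game, $R$ is defined near each zero of $\hat H$,
and both $R$ and $\hat H$ are continuous at that zero.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices \ref{app:pool}--\ref{app:cont}.\end{proof}

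\begin{remark}
The constants $h_0$ and $\delta$ do not depend on $T$, $N$, or the function
$b$. We do not compute their numerical values. The theorem does not assert that
the equilibrium is unique, or that $\hat H$ is continuous away from its zeros
or easy to minimize.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The Parameters of \cite{KLP}}

The simulations of \cite{KLP} use $r=0.4$, $\alpha=1/6$, $u_m=0.4$, $\kappa=3$
and a common initial state, so $K=1$. The constant $\kappa_0$ increases with
$u_M$. It is about $0.66$ for $u_M=0.75$, and it equals $1.5$ for $u_M=1$.
Hence Assumption 3 holds for every choice of $u_M$. For $u_M=0.75$, we get
$h_1\approx0.97$ days. The constant $h_0$ in our proof is at most $h_1$.

\subsection{Identical Players}

It was observed numerically in \cite{KLP} that identical players may behave
differently. In the continuous game, under Assumption 3, $\rho$ is continuous.
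Hence the players in $(\min\rho,\max\rho)$ use pairwise different actions.

This interval can be nonempty in every equilibrium. Take identical players with
$S(0)=1-I(0)$, and suppose that $ru_M^2>\alpha$. If nobody distances, the peak
of $q$ on $[0,\infty)$ is bounded away from zero as $I(0)\to0$. Choose $b$ so
large that $e^{u_M\bar z}/(rb)$, which bounds every threshold, is below this
bound. Then choose $I(0)$ with $rbu_MI(0)<\kappa+u_M$, and $T$ beyond the peak.
By Proposition \ref{prop:br}, $\rho\equiv1$ is not an equilibrium. On the other
hand, $q(0)<1/(rb)$ forces $\rho(0)=1$. So every equilibrium has a continuum of
different actions, although four numbers determine it.

\subsection{Effect of $\kappa$}

If $K=1$ and $ru_M^2<\alpha$, then
$e^{\Delta\bar z}\le e^{\Delta/u_M}\le u_M/u_m$, and so
$\kappa_0=u_M\Delta/u_m$. In this case the constant is sharp.

\begin{proposition}\label{prop:sharp}
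Let $ru_M^2<\alpha$ and $0<\kappa<u_M\Delta/u_m$. There are a horizon, a
population of two types with a common initial state, a level $c\in(0,1)$, and
an interval $V\subset(0,T)$ of positive length with the following property.
Every measurable $\rho$ that equals $c$ before $V$, takes values in $\{c,1\}$
on $V$, and equals $1$ after $V$ is an equilibrium of the continuous game.
Consequently, $\mathcal N$ has no continuous injection into any $\mathbb R^n$.
\end{proposition}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

Those $\rho$ that are constant on the periods of a grid are also equilibria of
the discrete game. Thus Theorem \ref{thm:str}(ii) fails in this example on all
sufficiently fine grids.

\section{Conclusion}

For a common recovery rate, comparable initial states, weak complementarity and
frequent decisions, we showed that the equilibria of the social distancing game
are the zeros of a function of four variables. This holds for any number of
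types and any horizon, and it includes the continuous game. The reduction rests
on the nesting of the distancing intervals, which can fail when complementarity
is strong.

Several questions remain. First, one could allow different recovery rates or
long decision periods. Second, we do not know whether the continuous game
always has an equilibrium without Assumption 3. Finally, it would be useful to
know whether fewer than four unknowns suffice, and to find a numerically stable
implementation of the reconstruction.

\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}\label{app:pre}

Fix a profile. For measurable $y:[0,T]\to[0,1]$, the first two equations of
\eqref{dyn} are linear and preserve the set $\{S,I\ge0,\ S+I\le1\}$. By
Gronwall's inequality, changing $y$ to $\tilde y$ changes $\int u^jI^j(t)\,dj$
by at most a constant times $\int_0^t|y-\tilde y|$. Picard iteration therefore
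gives a unique solution of \eqref{dyn}. The same inequality shows that $y$, as
an element of $L^1$, and $P(T)$ depend continuously on the profile and the
initial states in the $L^1$ norms.

We have $u_m\bar I\le y\le u_M\bar I$ and
$|\dot{\bar I}|\le(r+\alpha)\bar I$, so $y>0$. Since
$\frac d{dt}(\bar S+\bar I)=-\alpha\bar I$, we get:
\begin{equation}\label{z}
z(t):=r\int_0^ty\,ds\le\bar z,\qquad \bar S(t)\ge\bar S(0)e^{-u_M\bar z}.
\end{equation}
For a profile defined by $\rho$, let:
\[
g(t,c)=r\Big(u_M^2\int_0^cS^j(t)\,dj+u_m^2\int_c^1S^j(t)\,dj\Big)-\alpha .
\]
On an interval where $\rho=c$, it holds $\dot q=g(t,c)q$. Furthermore:
\begin{equation}\label{g}
0\le\partial_cg\le r\Delta(u_M+u_m),\qquad
\partial_tg\le-r^2u_m^3\,y\bar S<0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:br}}\label{app:br}

(i) The feasible set is weak-$*$ compact in $L^\infty$, and $J(b,\cdot)$ is
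weak-$*$ continuous, so a minimizer $v$ exists. For a feasible $v'$, let
$d=A(v')-A(v)$. Then:
\[
0\le J(b,v')-J(b,v)=\int_W(v'-v)\Big(\frac{\hat q}\theta-1\Big)\bar u\,dt
-\frac{e^{-d}-1+d}{r\theta}.
\]
Since $e^{-d}-1+d\ge0$, the integral is nonnegative for every $v'$. This
determines $v$ where $\hat q\ne\theta$. If $W\cap\{\hat q=\theta\}$ had
positive measure, we could change $v$ only there and obtain $d\ne0$. The
right-hand side would then be negative.

(ii) By (i), the minimizers are ordered by their thresholds. Adding the two
optimality inequalities gives $(b'-b)(e^{-A(v')}-e^{-A(v)})\ge0$. If $b<b'$,
then $A(v)\ge A(v')$, so $\theta>\theta'$ and $v\ge v'$.

\subsection{Proof of Proposition \ref{prop:ord}}\label{app:ord}

(i) By definition, $H\ge0$, with equality exactly at equilibria. The map from
$\rho$ to its profile is continuous in $L^1$. By Appendix \ref{app:pre}, $J$
depends continuously on $\rho$ and on the initial states, uniformly in $v$ and
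in bounded $b$. It is also Lipschitz in $(b,v)\in\mathbb R\times L^1$ for
bounded $b$. Hence $H$ is jointly continuous in $\rho$, the initial states and
uniformly bounded functions $b$, all in $L^1$.

Consider any equilibrium, with thresholds $\theta^i$. On each of the countably
many intervals where $b$ is constant, replace $i\mapsto\theta^i$ by its
nonincreasing rearrangement. The players in such an interval are identical, so
the aggregates and the optimality are preserved. By
Proposition \ref{prop:br}(ii), the thresholds are now nonincreasing outside a
null set. Thus the players with $\hat q(t)<\theta^i$ form an interval
$[0,\rho(t))$, up to a null set.

(ii) For the first claim, let $i\downarrow c$ or $i\uparrow c$ along players
who act optimally. For \eqref{anti}, apply Proposition \ref{prop:br}(i) to
$v_{\{\rho\le c\}}$ for all rational $c$.

\subsection{Proof of Lemma \ref{lem:sub}}\label{app:sub}

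(i) We have $-\alpha Y\le\partial_tY\le ru_M^2y$ and $y\le(u_M/u_m)Y$.

(ii) Let $(S,I)$ be the state of the deviating player. We compare it with the
other states using:
\[
I^j(t)=e^{-\alpha t}I^j(0)+r\int_0^te^{-\alpha(t-s)}u^jS^jy\,ds .
\]
If $j<c$, then $u^j\ge v_W$. Hence $S^j\le KS$ and $I^j\le K(u_M/u_m)I$. If
$j>c$, then $u^j\le v_W$, and $S^j\le Ke^{\Delta\bar z}S$ by \eqref{z}. Hence
$I^j\le Ke^{\Delta\bar z}I$. The definition of $\kappa_0$ now gives:
\[
Y(t,c)\le\big(c(\kappa_0+u_M)+(1-c)(\kappa_0+u_m)\big)I=U_0(c)I .
\]
Similarly, $I\le K(u_M/u_m)e^{\Delta\bar z}I^j$ for all $j$, and so $I\le Cy$.

(iii) By (ii) with $W=\{\rho\le c\}$, we have
$\partial_c\log Y=\Delta I^c/Y\ge\Delta/U_0$ for almost every $c$. Under
Assumption 3, $1/U_0-1/U\ge\gamma$.

\subsection{Proof of Theorem \ref{thm:str}}\label{app:str}

(i) Let $\rho(t)>\rho(t')$, with $t,t'$ outside the null set in \eqref{anti}.
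By the mean value theorem, there are $s,s'$ within $h$ of $t,t'$ such that
$\hat q(t)=Q(s,\rho(t))$ and $\hat q(t')=Q(s',\rho(t'))$. By
Lemma \ref{lem:sub}:
\[
0>\log\hat q(t)-\log\hat q(t')\ge\gamma\Delta(\rho(t)-\rho(t'))-L|s-s'|.
\]
This proves \eqref{lip}. Since $H$ is continuous, $\mathcal N$ is compact.

For existence, we use \cite[Proposition 3(iii)]{KLP}: the discrete game has a
Nash equilibrium when there are finitely many types with distinct values of
$b$. Split $[0,1)$ into $n$ equal intervals. On $[j/n,(j+1)/n)$, use the
vulnerability $b(j/n)+j/n^2$ and the average initial state. These data satisfy
Assumption 1 with the same $K$, and they converge in $L^1$ to the original
data. Let $\rho^n$ be equilibria of the resulting games. On a fixed grid, a
subsequence converges, and the limit is a zero of $H$ by the joint continuity
shown in Appendix \ref{app:ord}.

For the continuous game, use grids with $h\to0$. By \eqref{lip} and the
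Arzel\`a--Ascoli theorem, applied to piecewise linear interpolants, a
subsequence of $\rho^n$ converges uniformly. Every measurable action is an
$L^1$ limit of actions on these grids. Hence the minima in the definition of
$H$ also converge, and the limit is an equilibrium. The same argument with
fixed types proves the last claim.

(ii) \emph{Discrete game.} Let $\rho=c$ on an interval $V$. Extend $q|_V$ to a
function $\phi$ on $[0,T]$ by solving $\dot\phi=g(t,c)\phi$. By \eqref{g},
$\phi$ is log-concave. Suppose that $\rho=c'<c$ on a period adjacent to $V$.
Using Lemma \ref{lem:sub}(iii) at the common endpoint and \eqref{g} within the
period, we get there:
\begin{equation}\label{phi}
\log q-\log\phi\le\Delta(c-c')\big(-\gamma+hr(u_M+u_m)\big)\le0 .
\end{equation}
If some sublevel set of $\rho$ is not an interval, there is such a $V$ with
lower values of $\rho$ on both adjacent periods. By \eqref{anti} and
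\eqref{phi}, the averages of $\phi$ over both of them exceed its average over a
period in $V$. This contradicts log-concavity.

\emph{Continuous game.} Here $\rho$ is Lipschitz. Thus $Q(\cdot,c)$ is $C^1$,
and $\partial_t\log Q(t,c)=g(t,c)$ at $c=\rho(t)$. Suppose that
$\dot\rho(t)<0$, and let $t'\downarrow t$, with both times outside the null set
in \eqref{anti}. Then:
\[
0<\log\frac{q(t')}{q(t)}\le\log\frac{Q(t',\rho(t))}{Q(t,\rho(t))}
-\gamma\Delta\big(\rho(t)-\rho(t')\big),
\]
so $g(t,\rho(t))\ge\gamma\Delta|\dot\rho(t)|$. The case $\dot\rho(t)>0$ is
symmetric. Hence, almost everywhere:
\begin{equation}\label{sign}
\dot\rho(t)<0\implies g(t,\rho(t))>0,\qquad
\dot\rho(t)>0\implies g(t,\rho(t))<0 .
\end{equation}
If some sublevel set is not an interval, then $\rho$ rises above some level and
later falls below it. So there are times $s<s'$ satisfying \eqref{sign}, with
$\rho(s)>\rho(s')$ and $\dot\rho(s)>0>\dot\rho(s')$. By \eqref{g}, we get
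$0>g(s,\rho(s))>g(s',\rho(s'))>0$, a contradiction.

\subsection{Jumps of the Best Response}\label{app:pool}

In Appendices \ref{app:pool}--\ref{app:cont}, Assumption 3 holds,
$0\le h\le\min\{h_1,1\}$, and $\rho\in\mathcal N$ is fixed.

Let $W$ be an interval of positive length adapted to $c\ge c_*$, and let
$w=w(c)$. Then \eqref{E} becomes
$E=\int_0^c(S^j(\tau)-S^j(0)e^{-u_Mz(\tau)})\,dj$. The players $j<c_*$ never
distance, and the players in $(c_*,c)$ distance for a positive time within $W$.
Therefore:
\begin{equation}\label{Esign}
E=0\ \text{ if }c=c_*,\qquad 0<E\le c-c_*\ \text{ if }c>c_* .
\end{equation}
The next lemma shows that it suffices to examine short blocks.

\begin{lemma}\label{lem:pool}
Let $c_*<c\le1$.
\begin{itemize}
\item[(i)] If $\hat q>\theta$ almost everywhere on $\{\rho<c\}$, then
$\{\rho\le c,\ \hat q>\theta\}$ is an interval, up to a null set.
\item[(ii)] Let $W'\subset W$ be adapted to $c$, with $W$ an interval. Suppose
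that $v_W$ and $v_{W'}$ both minimize $J(b,\cdot)$ among the actions equal to
$u_M$ outside $W$. Then $W'$ is obtained by removing a piece of length at most
$C\sqrt h$ from each end of $W$. In particular, $W'=W$ if $h=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $\{\rho<c\}$ is an interval of positive length, and $\{\rho=c\}$
consists of at most two intervals adjacent to it. Let $V$ be one of them, and
define the log-concave function $\phi$ as in Appendix \ref{app:str}. If $h>0$,
then by \eqref{phi} the average of $\phi$ over the adjacent period of
$\{\rho<c\}$ exceeds $\theta$. If $h=0$, then $\phi\ge\theta$ at the common
endpoint. By log-concavity, if $\hat q>\theta$ at a time in $V$, the same holds
between that time and $\{\rho<c\}$.

(ii) Let $B=W\setminus W'$ have positive measure, and let
$d=r\Delta\int_By\,dt\le\Delta\bar z$. If $\theta$ is the threshold of $v_W$,
that of $v_{W'}$ is $\theta e^d$. Thus $\hat q>\theta$ on $W$, and
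$W'=W\cap\{\hat q>\theta e^d\}$. By (i), $W'$ is an interval.

On $B$ we have $\rho=c$, so $d=r\Delta U(c)\int_Bq\,dt$. The equality of the
two costs reads $(1-e^{-d})/(r\theta)=\Delta U(c)|B|$. Using
$d^2\le e^d+e^{-d}-2$, we obtain:
\begin{equation}\label{upper}
\int_B\frac q\theta\,dt=\frac{d}{1-e^{-d}}\,|B|\le\frac{e^d-1}{d}\,|B| .
\end{equation}

We now bound the same integral from below. Consider one of the two pieces of
$B$. Let $l>0$ be its length, let $s$ be the distance from the corresponding
end of $W$, and let $\phi$ extend $q$ from this piece. There are
$s_0\in[0,h]$ and $s_1\in[l,l+h]$, both in the closure of $W$, such that
$\phi(s_0)\ge\theta$ and $\phi(s_1)\ge\theta e^d$. For $h>0$, this follows by
averaging over the first period of the piece and over the period next to it in
$W'$, using \eqref{phi} if $\rho<c$ there. For $h=0$, it follows by continuity.

By Lemma \ref{lem:sub}(i), $y\ge\kappa e^{-L}\theta$ on $W$. Hence \eqref{z}
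and \eqref{g} give $(\log\phi)''\le-\omega$ on $W$, with $\omega=\theta/C$. If
$l>h$, then for $h\le s\le l$:
\[
\log\frac{\phi(s)}\theta\ge d\,\frac{s-s_0}{s_1-s_0}+\frac\omega2(s-s_0)(s_1-s)
\ge d\,\frac{s-h}{l}+\frac\omega2(s-h)(l-s).
\]
Also $\int_0^h(\phi/\theta-1)\,ds\ge0$, because the first period has average at
least $\theta$ and $\phi\ge\theta$ on $[s_0,s_1]$. Since $e^{a+a'}\ge e^a+a'$
for $a,a'\ge0$, integration gives:
\[
\int_0^l\frac\phi\theta\,ds\ge\frac{e^d-1}{d}\,l-h(e^d-1)
+\frac\omega{12}(l-h)_+^3 .
\]
This also holds when $l\le h$, since the left side is at least $l$ and the
right side is then at most $l$.

Add these inequalities over the pieces and compare with \eqref{upper}. If $l$
is now the larger length, then $\omega(l-h)_+^3\le24h(e^d-1)$. Finally,
$\hat q<\theta e^d$ on $B$ and $d\le\Delta\bar z$, so
$e^d-1\le de^d\le C\theta l$. The factor $\theta$ cancels, and
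$(l-h)_+^3\le Chl$. Hence $l\le2h$ or $l^2\le8Ch$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: The Discrete Game}\label{app:disc}

The map $\Sigma$ is continuous, and $\mathcal N$ is nonempty and compact. Thus,
in both games, (i) and (ii) follow from the identity $R(\Sigma(\rho))=\rho$.

Let $p=\Sigma(\rho)$. Call a state of the construction \emph{correct} if the
values assigned so far agree with $\rho$, the interval $W$ is adapted to
$\bar c$, $\bar w=w(\bar c)$, and $P(\sigma)$, $P(\tau)$, $\Psi(\sigma)$ have
their true values. The initial state is correct. Consider a correct state with
$W\ne\emptyset$, and let $\hat c=\max_W\rho$. For $j\in[\hat c,\bar c)$, we
have $\{\rho\le j\}=W$. Hence, for every $c\in[\hat c,\bar c]$, the interval
$W$ is adapted to $c$ and $w_c=w(c)$.

\medskip
\noindent\emph{Step 1: The true indifference values.}
For a nonempty union of periods $B\subset W$, let $\beta^*(B)$ be the value of
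$b$ at which $J(b,v_W)=J(b,v_{W\setminus B})$. The action $v_W$ is strictly
better exactly when $b>\beta^*(B)$. Let $b_W=\max_B\beta^*(B)$. Then $v_W$ is
optimal for $b_W$ among the actions equal to $u_M$ outside $W$, and so is
$v_{W\setminus B}$ for every maximizer $B$. In particular:
\begin{equation}\label{theta}
\hat q>\theta:=e^{A(v_W)}/(rb_W)\quad\text{on }W .
\end{equation}
If $\hat c<\bar c$, then $W=\{\rho\le\hat c\}$, and
Proposition \ref{prop:ord}(ii) gives $b_W\le b(\hat c)$.

Suppose that $\hat c>c_*$, and let $B_0=W\cap\{\rho=\hat c\}$. The action
$v_{W\setminus B_0}=v_{\{\rho<\hat c\}}$ is optimal for $b(\hat c-)$, so
$b_W\ge\beta^*(B_0)\ge b(\hat c-)$. If $b_W=b(\hat c-)$, then $B_0$ is a
maximizer. Otherwise, every maximizer is contained in $B_0$, by
Proposition \ref{prop:br}(ii). In both cases, there is a maximizer
$B^*\subset B_0$. By Lemma \ref{lem:pool}(ii), $B^*$ is a block, provided that
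$C\sqrt h\le\delta$.

\medskip
\noindent\emph{Step 2: The trial values.}
If $\rho=\hat c$ on a block $B$, the trial solution at level $\hat c$ is the
true one on $B$, and $\beta(B,\hat c)=\beta^*(B)$. We claim that, for a small
$\delta\le1$ depending only on \eqref{par}:
\begin{itemize}
\item[(a)] If $c\in[\hat c,\bar c]$ and $\rho$ is not identically $c$ on the
block $B$, then $\beta(B,c)<b_W$.
\item[(b)] If $\hat c>c_*$ and $c<\hat c$ is close to $\hat c$, then
$\beta(B^*,c)>b_W$.
\end{itemize}
We treat the two cases together. The upper signs refer to (a), and the lower
signs to (b), with $B=B^*$.

For $t\in B$, let $\epsilon(t)=\Phi(t)(w(\rho(t))-w_c)$, with the true $\Phi$.
In case (a), $\epsilon=\int_{\rho(t)}^cx^j(t)\,dj$, so
$\Delta\epsilon_2=Y(t,c)-Y(t,\rho(t))$. In case (b),
$\epsilon=-\int_c^{\hat c}\tilde x^j(t)\,dj$, where $\tilde x^j$ is the state
of player $j$ if she deviates to $v_W$. Let
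$\lambda=(\kappa+u_M)/(\kappa_0+u_M)>1$, so that $U/U_0\ge\lambda$. Parts (ii)
and (iii) of Lemma \ref{lem:sub} give:
\begin{equation}\label{eps}
|\epsilon_1|\le|c-\rho|,\qquad
\lambda q|c-\rho|\le\pm\epsilon_2\le Cy|c-\rho| .
\end{equation}

Consider one part $B'$ of $B$, starting at $k\in\{\sigma,\tau\}$. On $B'$, the
ratio $y/\bar I(k)$ lies between $1/C$ and $C$. Define
$X=(S_M,S_m,I_M/\bar I(k),I_m/\bar I(k))$ by \eqref{groups} with $w=w_c$. Along
the trial solution, $X$ obeys the rescaled SIR equations of two groups that
play $u_M$ and $u_m$. This is a polynomial system with coefficients bounded by
$C$. Along the true $P$, we have $|X|\le C$ and:
\[
u_MI_M+u_mI_m=y+\Delta\epsilon_2,\qquad \dot S_m=-ru_myS_m,\qquad
\dot S_M=-ry(u_MS_M-\Delta\epsilon_1),
\]
with $\dot I=-\dot S-\alpha I$ in each group. By \eqref{eps}, this $X$ solves
the same polynomial system up to an error of at most $C|c-\rho(t)|$. It also
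has the same value at $k$. By Gronwall's inequality, for small $\delta$ the
trial solution exists on $B'$, and its $\eta$ satisfies:
\[
|\eta-y-\Delta\epsilon_2|\le Cy\int_{B'}|c-\rho|\,dt .
\]
In particular, $0<\eta\le C$. Integrate over each part, and use \eqref{eps} and
\eqref{theta}. Since $\rho$ is constant on periods, we get:
\begin{equation}\label{eta}
\pm\int_B(\eta-y)\,dt\ge\Delta(\lambda-C\delta)\int_Bq|c-\rho|\,dt
\ge\Delta(\lambda-C\delta)\,\theta\int_B|c-\rho|\,dt .
\end{equation}

For vulnerability $b_W$, the true and the trial losses from going out on $B$
are:
\[
\Gamma^*=\frac{1-e^{-r\Delta\int_By}}{r\theta}-\Delta\int_BU(\rho)\,dt,\qquad
\Gamma=\frac{1-e^{-r\Delta\int_B\eta}}{r\theta}-\Delta U(c)|B| .
\]
Both exponents have absolute value at most $C\delta$. By the mean value theorem
and \eqref{eta}:
\[
\pm(\Gamma-\Gamma^*)\ge\Delta^2\big(e^{-C\delta}(\lambda-C\delta)-1\big)
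\int_B|c-\rho|\,dt,
\]
which is positive for small $\delta$. We have $\Gamma^*\ge0$ in (a) and
$\Gamma^*=0$ in (b). Since $\Gamma$ has the sign of $b_W-\beta(B,c)$, both
claims follow. Fix this $\delta$, and choose $h_0\le\min\{h_1,\delta\}$ so that
the bound in Lemma \ref{lem:pool}(ii) is at most $\delta$.

\medskip
\noindent\emph{Step 3: Induction.}
For $c\in(\hat c,\bar c]$, we have $E(c)>0$ by \eqref{Esign}, and
$\beta(B,c)<b_W\le b(\hat c)\le b(c-)$ by (a). So the search reaches $\hat c$.

If $\hat c=c_*$, then $E(\hat c)=0$, and the construction correctly assigns
$c_*$ to all of $W$. If $\hat c>c_*$, then $E(\hat c)>0$ and
$\beta(B^*,\hat c)=b_W\ge b(\hat c-)$, so the search stops at $\hat c$. By (a),
$\rho=\hat c$ on every maximizing block. Hence the next state is correct. Each
round removes a period, and so $R(p)=\rho$.

\medskip
\noindent\emph{Step 4: Proof of (iii).}
Let $p_n\to p$. Suppose that, at the start of some round, the states of the
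corresponding runs have the same $W$ and converge to a correct state. The
functions $E$ and $\beta$ are defined and continuous in the state and in $c$,
for $c$ near $[\hat c,\bar c]$. Let $c_n$ be the levels selected in this round.

If $\hat c>0$, then for $c$ slightly below $\hat c$ one of the two stopping
inequalities is strict in the limit. When $\hat c>c_*$, this follows from (b).
When $\hat c=c_*$, it follows from:
\[
E(c)=-\int_c^{\hat c}\big(\tilde S^j(\tau)-S^j(0)e^{-u_Mz(\tau)}\big)dj<0 .
\]
If $\hat c=0$, the search stops at $0$ at the latest. Thus $c_n$ is defined for
large $n$, and $\liminf c_n\ge\hat c$. Since $c\mapsto b(c-)$ is lower
semicontinuous, every limit point of $c_n$ satisfies a stopping inequality in
the limit. By Step 3, $c_n\to\hat c$.

Pass to a subsequence on which all the runs stop, or all choose the same block.
If they stop, then $E(\hat c)\le0$, so $\rho=\hat c$ on $W$. If they choose
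$B$, then $B$ maximizes $\beta(\cdot,\hat c)$, and $\rho=\hat c$ on $B$. This
follows from Step 3 when $\hat c>c_*$, and it is automatic when $\hat c=c_*$.
So the next states converge to a correct state. After at most $N$ rounds, we
obtain a subsequence on which $R(p_n)$ is defined and converges to $\rho$. The
sequence was arbitrary, and $H$ and $\Sigma$ are continuous, which proves (iii).

\subsection{Proof of Theorem \ref{thm:main}: The Continuous Game}
\label{app:cont}

If $c_*=1$, then $E=0$ at the start and the output is correct. Let $c_*<1$. We
build from $\rho$ a solution of \eqref{ode} on the interval
$\Xi=\{\xi:c_\xi>c_*\}$.

\medskip
\noindent\emph{Step 1: A continuous family of intervals.}
For each $\xi\in\Xi$, there is a set $W_\xi$ adapted to $c=c_\xi$ such that
$v_{W_\xi}$ is optimal for $b_\xi$. If $b_\xi$ equals $b(c-)$ or $b(c)$, this
is Proposition \ref{prop:ord}(ii). Otherwise, every minimizer has this
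property, by Proposition \ref{prop:br}(ii).

By Lemma \ref{lem:pool}(i), $W_\xi$ is an interval $[\sigma(\xi),\tau(\xi)]$.
Any two choices are nested, so $W_\xi$ is unique by Lemma \ref{lem:pool}(ii).
The intervals shrink as $\xi$ increases. Their one-sided limits are again
adapted and optimal, so uniqueness implies that $\sigma$ and $\tau$ are
continuous. The logarithm $\ell$ of the threshold is then continuous and
nondecreasing. For very negative $\xi$, the threshold is below $\min q$, and
$W_\xi=[0,T]$.

Set $w=w(c_\xi)$, and give $P_k$ and $\Psi$ their true values. By \eqref{w},
$\eta_k=Y(k,c_\xi)$ and $g_k=g(k,c_\xi)$.

\medskip
\noindent\emph{Step 2: Activation.}
If $\sigma>0$, continuity gives $\rho(\sigma)=c_\xi$ and $q(\sigma)=e^\ell$.
While $\sigma=0$, we have $Q(0,c_\xi)\ge q(0)\ge e^\ell$, and
$\log Q(0,c_\xi)-\ell$ is strictly decreasing in $\xi$ by
Lemma \ref{lem:sub}(iii). Hence the equality $e^\ell=\eta_\sigma/U(c_\xi)$
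first holds at $\inf\{\xi:\sigma(\xi)>0\}$, and it holds from then on. This is
the activation rule.

When $\sigma$ is active, $\rho(\sigma)=c_\xi>c_*$, and $\rho$ later decreases
to $c_*$. By \eqref{sign} and \eqref{g}, $g_\sigma>0$. The same arguments apply
to $\tau$ and give $g_\tau<0$ when it is active.

\medskip
\noindent\emph{Step 3: The equations.}
Except for countably many levels $c$, the set $\{\rho=c\}$ is null, and then
$\sigma_{c}=\sigma(\xi)$ whenever $c_\xi=c$. Thus \eqref{w} gives
$w'=\mu\zeta$. The chain rule for continuous functions of bounded variation
gives:
\[
d\ell=r\Delta(\eta_\sigma\,d\sigma-\eta_\tau\,d\tau)+(1-\mu)\,d\xi,\qquad
d\log\frac{\eta_k}{U(c)}=g_k\,dk-a_k\mu\,d\xi .
\]
It also gives the equations for $P_k$ and $\Psi$, because $\rho(k)=c_\xi$ at an
active end. So \eqref{ode} and \eqref{D} hold as identities between measures.
In particular:
\begin{equation}\label{meas}
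D\,d\ell=\Big(1-\mu+\mu\sum_k\chi_ka_k\Big)d\xi .
\end{equation}
For $c<1$, the vector $\Phi_k\zeta$ is the state at time $k$ of player $c$ if
she uses $v_{W_\xi}$. By Lemma \ref{lem:sub}(ii),
$\gamma\Delta\le a_k\le C$.

\medskip
\noindent\emph{Step 4: Positivity of $D$.}
Suppose that $D(\xi_0)\le0$ for some $\xi_0\in\Xi$. Then some end is active. On
a right neighborhood of $\xi_0$, the set of active ends is fixed, $D$ is
continuous, and the bracket in \eqref{meas} is bounded below by a positive
constant. Therefore \eqref{meas} implies:
\[
\frac{\ell(\xi)-\ell(\xi_0)}{\xi-\xi_0}\to\infty\quad\text{as }
\xi\downarrow\xi_0 .
\]
At an active end, $\chi_k=r\Delta e^\ell U(c)/|g(k,c)|$. By \eqref{g} and the
signs found in Step 2, moving either end inward decreases $|g|$. The level
$c_\xi$ is $1$-Lipschitz, and $g$ and $U$ are Lipschitz in $c$. Hence:
\[
\log\chi_k(\xi)-\log\chi_k(\xi_0)\ge\ell(\xi)-\ell(\xi_0)-O(\xi-\xi_0)>0
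\]
for $\xi$ slightly larger than $\xi_0$. Thus $D<0$ there, which contradicts
\eqref{meas}, since $d\ell\ge0$.

\medskip
\noindent\emph{Step 5: Identification.}
The function $D$ is positive, and it is continuous except for at most two
downward jumps. So it is locally bounded away from zero on $\Xi$. By
\eqref{meas}, $\ell$ is locally Lipschitz, and hence so are all the unknowns.
They therefore solve \eqref{ode} almost everywhere.

Between activations, \eqref{ode} is an explicit equation whose right-hand side
is measurable in $\xi$, and locally bounded and Lipschitz in the state. Its
solution is unique, and so it is the one that we have built. By \eqref{Esign},
$E>0$ on $\Xi$ and $E\to0$ at the right end of $\Xi$. Thus the construction
ends exactly there. Finally, $t\in W_\xi$ implies $\rho(t)\le c_\xi$, and
$\rho(t)<c_\xi$ implies $t\in W_\xi$. Since $W_\xi=[0,T]$ at the start,
\eqref{out} returns $\rho$.

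\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Choose $c<1$ with $\kappa<cu_M\Delta/u_m$. The two types are $[0,c)$ and
$[c,1)$, both with initial state $(1-\iota,\iota)$. Denote their infection
probabilities by $I_1$ and $I_2$, and let $\rho=c$ up to a time $t^*$. A direct
computation shows that $Q(t^*,1)<Q(t^*,c)$ if and only if:
\begin{equation}\label{ratio}
\frac{I_2(t^*)}{I_1(t^*)}<\frac{cu_M}{\kappa+cu_M}.
\end{equation}
By the choice of $c$, the right-hand side exceeds $u_m/u_M$.

As $\iota\to0$, the functions $I_1/\iota$ and $I_2/\iota$ converge to the
solution of the linearized system. This solution has the form
$e^{-\alpha t}+u_MF(t)$ and $e^{-\alpha t}+u_mF(t)$, where
$F(t)\ge ru_mte^{-\alpha t}$. The ratio of the second to the first tends to
$u_m/u_M$ as $t\to\infty$. Fix $t^*$ so large that \eqref{ratio} holds in the
limit $\iota\to0$. Then there is $\nu>1$ such that, for all small $\iota$:
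\[
Q(t^*,c)\ge\nu^4Q_1,\qquad Q_1:=Q(t^*,1).
\]
Let $T=t^*+1$, and fix such an $\iota$ with $e^{rT\iota}\le\nu$. Let
$V=[t^*,t^*+\varepsilon)$, with $0<\varepsilon<1$ and
$e^{L\varepsilon}\le\nu$.

Consider any $\rho$ as in the statement. Since $ru_M^2<\alpha$, $\bar I$ is
decreasing, and $q$ is decreasing both before and after $V$. Together with
Lemma \ref{lem:sub}(i), this gives:
\[
q\ge\nu^3Q_1\ \text{ on }\{\rho=c\},\qquad
q\le\nu Q_1\ \text{ on }\{\rho=1\}.
\]
Also, $1<e^{A(v)}\le\nu$ for every action $v$. Give the second type the
vulnerability $b_2=1/(r\nu Q_1)$. The threshold of any of its best responses
lies in $(\nu Q_1,\nu^2Q_1]$, so its best response is $v_{\{\rho=c\}}$. Give
the first type a vulnerability $b_1<\min\{b_2,\kappa/r\}$. Its threshold
exceeds $1/\kappa>q$, so it never distances. Hence $\rho\in\mathcal N$.

Finally, split $V$ into $n+1$ subintervals, and let $\rho$ switch from $c$ to
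$1$ at a freely chosen time in each. This embeds a cube of dimension $n+1$ in
$\mathcal N$. By invariance of domain, there is no continuous injection of
$\mathcal N$ into $\mathbb R^n$.

\end{document}
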